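# Convergence of Muon with Constant-Precision Newton–Schulz

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon is fast because its Newton–Schulz steps run on low-precision matrix multipliers, yet its convergence theory evaluates these steps exactly. Rounding appears fatal to the rank-free rate: at rank $r$, the singular values that matter can be about $r$ times smaller than the largest one, far below the rounding noise. We prove that a **constant number of bits per operand nevertheless suffices, for every matrix size and every condition number**. The linear term of the iteration is kept out of the multiplier, and a scalar test ends the loop. Muon then attains the convergence bound of the exact SVD step up to a factor $1+O(\delta)$, using $O(\log(r/\delta))$ products of $O(\log(1/\delta))$-bit integer matrices per iteration.

The input does not have the same tolerance. With gradients of relative accuracy $w$, the optimal complexity over all algorithms is $\Theta((1+w^2r)LD/\epsilon^2)$ for arbitrary errors and $\Theta((1+w\sqrt r)LD/\epsilon^2)$ for unbiased errors. The rank-free rate therefore needs $\frac12\log_2r$ bits of accuracy in the data, but only $O(1)$ bits in the multiplications.

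## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix along an approximate polar factor of its momentum. The approximation comes from Newton–Schulz steps, which consist of matrix products. Accelerators compute such products fastest on short number formats, and this is a large part of the wall-clock advantage over an SVD.

Kim and Oh (2026) brought the Newton–Schulz steps into the convergence analysis. Up to a factor $\chi_q$, they recover the bound of the exact polar step, whose deterministic term does not depend on the rank. Their factor depends on the smallest singular value met along the trajectory, and their products are exact.

Exactness is a substantial assumption. Suppose the momentum has one singular value equal to $1$ and $r-1$ singular values equal to $K/r$, where $1\ll K\ll\sqrt r$. The small values carry almost all of the nuclear norm, so a rank-free method must follow them. Rounding the entries with relative error $u$ typically adds noise with singular values near $u/\sqrt r$. At fixed precision and growing width, the multiplier therefore sees mostly noise in the directions that matter.

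**Research questions.**

- Does Muon keep its rank-free rate when all its matrix products use a precision that is independent of the width?
- Which quantities need more precision as the width grows, and what is lost without it?

We answer both questions. The first answer is yes, because the error of a product is quadratic in the iterate, and the squared sizes of the iterates, suitably weighted, sum to at most a constant times the nuclear norm of the input.

Our contributions are the following.

- **Muon with constant-precision products.** We prove the exact-SVD bound, up to a factor arbitrarily close to one, with integer operands whose width is independent of the dimensions and of the horizon (Theorem 1). No conditioning assumption is made. The tuned quintic used in practice is covered with a factor $1.8$.
- **A dimension-free error threshold for Newton–Schulz.** The iteration tolerates a constant, adversarial relative error in every product (Theorem 2). Such products can be built from a constant number of sign-matrix products (Theorem 3). Thus $O(\log r)$ products of $\pm1$ matrices, plus nearly linear extra work, give a direction that captures $99\%$ of the nuclear norm.
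- **The exact price of inaccurate input.** We determine, up to constants, the oracle complexity under relative gradient errors, both arbitrary and unbiased (Theorem 4).

## 2 Related work

**Muon with finitely many Newton–Schulz steps.** Shulgin et al. (2025) and Kim and Oh (2026) measure the error by the operator-norm distance to the polar factor. Chang et al. (2026), Peng et al. (2026), Li and Tan (2026), and Roy and Chakraborty (2026) work with the scalar map that the finite iteration applies to the singular values. Rounded products do not preserve singular vectors, so no such scalar map is available here. Topollai and Choromanska (2026) choose the routine from spectral information that the iteration already produces. Our stopping test uses information of that kind.

**Newton–Schulz in finite precision.** Nakatsukasa and Higham (2012) prove backward stability of polar iterations, with dimension-dependent constants. Shah (2025) analyzes Newton–Schulz within Hermitian diagonalization, with a word length logarithmic in the dimension. Long products can be emulated by short ones (Ozaki et al., 2012), but the number of short products then grows with the word length. Amsel et al. (2025) give practical safeguards for bfloat16.

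**Quantized optimization.** Tang et al. (2025) analyze Muon with quantized gradients, weights and states. In Euclidean geometry, a constant relative gradient error costs only a constant factor (Polyak, 1987). Zhang and Lin (2026) and Hübler et al. (2026) prove rank-dependent lower bounds for additive noise in spectral geometry. The unbiased half of Theorem 4 builds on that phenomenon.

**Quantized products.** Our multiplier combines known tools: channel splitting (Zhao et al., 2019), randomized Hadamard transforms (Ailon and Chazelle, 2009), Kashin representations (Lyubarskii and Vershynin, 2010), and stochastic rounding. Tseng et al. (2025) use Hadamard transforms with stochastic rounding for four-bit training.

**Key distinctions.** To our knowledge, no earlier analysis gives a rank-free guarantee for an orthogonalization routine whose products have dimension-independent precision. In contrast to iterative refinement, we never compute an accurate residual. Every product is coarse, including the Gram matrix.

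## 3 Preliminaries

### 3.1 Notations

Matrices are $r\times n$ with $r\le n$, after transposing if necessary. The nuclear, operator and Frobenius norms are $\|\cdot\|_*$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. We use $\|XY\|_*\le\|X\|_F\|Y\|_F$, $\|X\|_*\le\sqrt r\|X\|_F$ and $\|X\|_F^2\le\|X\|_{\rm op}\|X\|_*$ freely.

For an odd polynomial $\varphi(x)=ax+\sum_{i=1}^\kappa a_ix^{2i+1}$, set
$$\varphi(X)=aX+\sum_{i=1}^\kappa a_i(XX^\top)^iX .$$
Its $N$-fold composition is $\varphi^{\circ N}$. The constants $c,C$, and those hidden in $O(\cdot)$, depend at most on $\varphi$.

### 3.2 Problem setting

We minimize a differentiable $f:\mathbb R^{r\times n}\to\mathbb R$ with $f(W_0)-\inf f\le D$, under the assumptions of Kim and Oh (2026).

**Assumption 1 (Smoothness).** For all $X,Y$, $\ \|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|_{\rm op}$.

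**Assumption 2 (Bounded variance).** Given the past, the batch gradient $G_t$ has mean $\nabla f(W_{t-1})$ and satisfies $\mathbb E\|G_t-\nabla f(W_{t-1})\|_F^2\le\sigma^2/B$.

Assumption 1 gives the descent inequality
$$f(W+V)\le f(W)+\langle\nabla f(W),V\rangle+\tfrac L2\|V\|_{\rm op}^2. \tag{1}$$

### 3.3 Newton–Schulz polynomials

**Definition 1 (Admissible polynomial).** Let $0<\ell_-\le1\le\ell_+$. An odd polynomial $\varphi$ with $a=\varphi'(0)>1$ is *admissible with band* $[\ell_-,\ell_+]$ if there are $R>\ell_+$ and $C_0>0$ such that:

1. $0<\varphi(x)<\min\{ax,R\}$ for $x\in(0,R]$;
2. for $\tau\in(0,\frac12)$ and $N\ge C_0\log(1/\tau)$, we have $\varphi^{\circ N}\ge\ell_--\tau$ on $[\tau,R]$ and $\varphi^{\circ N}\le\ell_++\tau$ on $[0,R]$.

**Proposition 1.** Let $p_\kappa$ be the Taylor polynomial of $\lambda^{-1/2}$ at $1$ of degree $\kappa\ge1$, as in Kim and Oh (2026). Then $xp_\kappa(x^2)$ is admissible with band $[1,1]$. The tuned quintic $3.4445x-4.7750x^3+2.0315x^5$ is admissible with band $[0.68,1.21]$.

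### 3.4 Muon with low-precision Newton–Schulz

**Definition 2 (Accuracy of products and storage).** Let $P$ and $Q$ each have smaller dimension $r$. A computed product $\mathrm{mul}(P,Q)=PQ+E$ is *$u$-accurate* if
$$\|E\|_*\le u\|P\|_F\|Q\|_F,\qquad \|E\|_{\rm op}\le\frac u{\sqrt r}\big(\|P\|_F\|Q\|_{\rm op}+\|P\|_{\rm op}\|Q\|_F\big).$$
Storage is *$w$-accurate* if $\|\mathrm{store}(X)-X\|_F\le w\|X\|_F$.

The bounds on $E$ are what one obtains when each operand entry receives independent centered noise of order $u$ times the root-mean-square entry. The definition itself assumes neither independence nor unbiasedness. Floating-point storage with unit roundoff $w$ is $w$-accurate.

**Algorithm 1.** Set $M_0=0$. For $t=1,\dots,T$, set
$$M_t=\beta M_{t-1}+G_t,\qquad W_t=W_{t-1}-\eta\,\mathrm{Orth}(M_t).$$
The routine $\mathrm{Orth}$ has parameters $\delta,\tau,N$. It returns $0$ on input $0$, and otherwise proceeds as follows.

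1. Set $X_0=M/\|M\|_F$.
2. For $j=0,1,\dots$, compute $A_1=\mathrm{mul}(X_j,X_j^\top)$, then $A_i=\mathrm{mul}(A_{i-1},A_1)$ for $2\le i\le\kappa$, and
$$X_{j+1}=\mathrm{store}\Big(aX_j+\mathrm{mul}\big(\textstyle\sum_{i=1}^\kappa a_iA_i,\ X_j\big)\Big).$$
3. Write $k_j=\|X_j\|_F^2$ and $S_j=\sum_{i\le j}a^{-i}k_i$. Let $J$ be the first index with $a^{-J}r\le\tau S_J$. Stop at $q=J+N$.
4. Return $X_q/(\ell_++2\delta)$ if $\|X_q\|_F\le R\sqrt r$, and $0$ otherwise.

Step 2 is the usual Newton–Schulz step with its usual $\kappa+1$ products. The term $aX_j$ bypasses the multiplier. Since $S_j\ge1$, we always have $J\le\lceil\log_a(r/\tau)\rceil$.

Integer products are accumulated exactly. Apart from $\mathrm{store}$, we also treat as exact the operations whose cost is nearly linear in $rn$, such as sums, norms and fast transforms.

## 4 Main results

### 4.1 Convergence of Muon with constant-precision products

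**Theorem 1.** Fix an admissible $\varphi$ and $\delta\in(0,\ell_-/4]$. There are parameters $\tau,N$, a threshold $u_0=\delta^{O(1)}$, and a word length
$$b=O(\log(1/\delta)),$$
all depending only on $\varphi$ and $\delta$, with the following property.

Run Algorithm 1 with the $b$-bit multiplier of Theorem 3 and storage accuracy $w\le u_0/\sqrt r$. Each call of $\mathrm{Orth}$ takes $q\le\log_ar+O(\log(1/\delta))$ steps. Under Assumptions 1 and 2, with $1-\beta=\min\{1,\sqrt{LDB/(r\sigma^2T)}\}$ and $\eta=\sqrt{(1-\beta)D/(LT)}$,
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(W_{t-1})\|_*\le\chi\left[7\sqrt{\frac{LD}T}+9\Big(\frac{r\sigma^2LD}{BT}\Big)^{1/4}\right],\qquad\chi=\frac{\ell_++2\delta}{\ell_--2\delta}.$$

**Discussion of Theorem 1.** For the exact polar step, the same proof gives the bracket with $\chi=1$. The Taylor polynomials give $\chi=1+O(\delta)$. The tuned quintic gives $\chi\le1.8$ for small $\delta$.

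Kim and Oh (2026) obtain the factor $(1-\delta_0^{(\kappa+1)^q})^{-1/2}$. Here $1-\delta_0$ is the infimum, along the trajectory, of the smallest positive squared singular value of the scaled momentum. Assumptions 1 and 2 do not keep this quantity away from zero. For full-rank momentum it is at most $1/r$, so their bound also needs $\Omega(\log r)$ steps to reach a constant factor. Theorem 1 reaches it with that many coarse steps on every trajectory.

### 4.2 A dimension-free error threshold

The central result is deterministic.

**Theorem 2 (Newton–Schulz tolerates constant product error).** Fix an admissible $\varphi$ and $\delta\in(0,\ell_-/4]$. There are $\tau=\Theta(\delta)$, $N=O(\log(1/\delta))$ and $u_0=\delta^{O(1)}$, depending only on $\varphi$ and $\delta$, such that the following holds for all $r\le n$ and all $M\ne0$. If every product is $u_0$-accurate and storage is $(u_0/\sqrt r)$-accurate, then
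$$\|X_q\|_{\rm op}\le\min\{R,\ell_++\delta\},\qquad\langle M,X_q\rangle\ge(\ell_--\delta)\|M\|_*.$$

The next result supplies such products for arbitrary operands, including operands with outlying entries.

**Theorem 3 (A constant-width multiplier).** Let $u,\zeta\in(0,\frac12)$ and
$$b\ge\log_2\frac1u+\frac12\log_2\Big(1+\frac{\log(1/\zeta)}r\Big)+C.$$
Each product in Algorithm 1 can be computed $u$-accurately, with probability at least $1-\zeta$, from one product of $b$-bit integer matrices and $rn\cdot\mathrm{polylog}(n/\zeta)$ further operations. The dimensions of the integer matrices are at most four times those of the operands. Their product is a linear combination of $b^2$ products of $\pm1$ matrices.

**Discussion of Theorems 2 and 3.** For fixed $\delta$, the only operations that are not nearly linear in the size of $M$ are $O(\log r)$ sign-matrix products. The output need not be close to the polar factor in operator norm. It is accurate on the directions that carry the nuclear norm, and descent requires nothing more.

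**Practical implication.** The iterate should be kept in a longer format, and only the copies sent to the multiplier should be rounded. If those copies are simply rounded stochastically to floating point, with no transforms, then $O(\log\log n+\log(1/\delta))$ mantissa bits suffice (Remark 1 in Appendix C).

### 4.3 Proof sketch for Theorem 2

Write $X_{j+1}=\varphi(X_j)+Z_j$. In the four lemmas below, products are $u$-accurate, storage is $(u/\sqrt r)$-accurate, and $u$ is below a constant depending on $\varphi$. We take $\tau\le\ell_-/3$ and $N=\lceil C_0\log(1/\tau)\rceil$.

**Lemma 1 (Error of one step).** For all $j$, $\ \|X_j\|_{\rm op}\le R$ and
$$\|Z_j\|_*\le Cu(1+k_j),\qquad\|Z_j\|_{\rm op}\le Cu\sqrt{k_j/r}.$$

In the units of $X_0$, the error of step $j$ has weight $a^{-j}$. Without errors, a singular value $s$ contributes about $\min\{1,a^js\}^2$ to $k_j$, and $\sum_ja^{-j}\min\{1,a^js\}^2=O(s)$. This bound survives the errors.

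**Lemma 2 (Weighted energy).** $\sum_{j<q}a^{-j}k_j\le C\|X_0\|_*$.

The stopping rule prevents the operator-norm errors from accumulating over $\log r$ steps.

**Lemma 3 (Total operator-norm error).** $\nu:=\sum_{j<q}\|Z_j\|_{\rm op}\le Cu(\tau^{-1/2}+N)$.

Finally, a direction that has been amplified to constant size is not lost later. Put $\Lambda=a+\sum_i(2i+1)|a_i|R^{2i}$.

**Lemma 4 (Amplified directions persist).** Suppose $\nu\le\tau^2\Lambda^{-2N}$. Then $\|X_q\|_{\rm op}\le\ell_++2\tau$. Moreover, if $j<J$ and $(y,z)$ is a pair of unit singular vectors of $X_j$ with singular value at least $\tau$, then $y^\top X_qz\ge\ell_--C\tau$.

Unrolling the linear term expresses $X_0$ as a nonnegative combination of the matrices $yz^\top$ from Lemma 4, plus a remainder. Lemmas 1 and 2 make the remainder small in nuclear norm, which gives the theorem. Appendix B has the details.

### 4.4 Comparison with rounding the input

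Casting the momentum itself to a short format destroys the guarantee, even with stochastic rounding and whatever routine follows.

**Proposition 2.** Let $r^{-1/2}\le w<1$. Consider a number format, scaled so that $1-w$ and $1+w$ are adjacent values. Suppose a routine sees only an entrywise independent stochastic rounding of $M$, and on every input returns $O$ with $\mathbb E\|O\|_{\rm op}\le1$. Then for some nonzero $M\in\mathbb R^{r\times r}$,
$$\mathbb E\langle M,O\rangle\le3(w\sqrt r)^{-1/2}\|M\|_*.$$

Changing the optimizer does not avoid the threshold $w\approx r^{-1/2}$. Consider an oracle that returns only $\nabla f(W)+E$, where either

- **(a)** $\|E\|_F\le w\|\nabla f(W)\|_F$, or
- **(b)** given the past, $\mathbb EE=0$ and $\mathbb E\|E\|_F^2\le w^2\|\nabla f(W)\|_F^2$.

The *complexity* is the least number of queries with which a randomized algorithm finds $W$ with $\|\nabla f(W)\|_*\le\epsilon$, with probability at least $\frac12$. We take the worst case over $n\ge r$, over all such oracles, and over all $f$ that satisfy Assumption 1 with initial gap at most $D$.

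**Theorem 4 (Price of inaccurate gradients).** There is an absolute $c>0$ such that, for $r\ge1$, $w\in[0,\frac12]$ and $\epsilon^2\le cLD$, the complexity is
$$\Theta\Big((1+w^2r)\frac{LD}{\epsilon^2}\Big)\ \text{ in case (a)},\qquad\Theta\Big((1+w\sqrt r)\frac{LD}{\epsilon^2}\Big)\ \text{ in case (b)}.$$

**Discussion of Theorem 4.** With arbitrary errors of constant relative size, no method improves on the bound $O(rLD/\epsilon^2)$ of gradient descent. Each further bit of accuracy saves a factor of four, until $w\approx r^{-1/2}$. Unbiased errors reduce the slowdown to its square root, but the threshold stays the same.

**Table 1.** Effect of rounding on the complexity $LD/\epsilon^2$.

| What is rounded | Slowdown | Bits for constant slowdown |
|---|---|---|
| Operands of all products (Theorem 1) | $\chi^2$ | $O(1)$ |
| Stored iterate $X_j$ (Theorem 1) | $\chi^2$ if $w\le u_0/\sqrt r$ | $\frac12\log_2r+O(1)$ suffice |
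| Gradient, arbitrary error (Theorem 4) | $\Theta(1+w^2r)$ | $\frac12\log_2r\pm O(1)$ |
| Gradient, unbiased error (Theorem 4) | $\Theta(1+w\sqrt r)$ | $\frac12\log_2r\pm O(1)$ |

## 5 Conclusion

The rank-free rate of Muon requires data whose accuracy grows with the width. It does not require multiplications whose accuracy grows with the width: Newton–Schulz extracts almost all of the nuclear norm through products of constant precision.

We have not optimized the constants or run experiments, so the results do not certify a particular hardware format. They also use logarithmically many steps, whereas common implementations use five. Finding the best value of $u_0$ is the natural next question.

## Appendix A. Proof of Proposition 1

**Taylor polynomials.** Let $\varphi(x)=xp_\kappa(x^2)$. In proving their Proposition 1, Kim and Oh (2026) show that $p_\kappa>1$ on $[0,1)$ and that $p_\kappa(\lambda)+2\lambda p_\kappa'(\lambda)$ is a constant multiple of $(1-\lambda)^\kappa$. Hence $\varphi'(x)=a(1-x^2)^\kappa$ with $a=p_\kappa(0)>1$, and $\varphi(1)=1$.

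Choose $R\in(1,\frac54]$ with $|\varphi'|\le\frac12$ on $[2-R,R]$. Then:

- $|\varphi'|<a$ on $(0,R]$;
- $x\le\varphi(x)\le1$ on $[0,1]$;
- $|\varphi(x)-1|\le\frac12|x-1|$ on $[2-R,R]$;
- $\varphi(x)\ge(1+c)x$ on $[0,2-R]$.

The first three facts give condition 1 and the upper bound in condition 2. An orbit starting in $[\tau,R]$ enters $[2-R,R]$ within $O(\log(1/\tau))$ steps. Its distance to $1$ then halves at each step, which gives the lower bound.

**The tuned quintic.** Take $R=\frac54$, the invariant interval also used by Chang et al. (2026). The positive critical points solve a quadratic equation in $x^2$. They are $x_1\approx0.5545$ and $x_2\approx1.0501$, with $\varphi(x_1)\approx1.2024$ and $\varphi(x_2)\approx0.6818$. Also $\varphi(R)\approx1.179$.

On $(0,x_1]$, the ratio $\varphi(x)/x$ decreases and exceeds $2$. Thus $\min\{2x,0.68\}\le\varphi(x)\le1.21$ on $[0,R]$. Finally, $\varphi(x)<ax$ on $(0,R]$ because $2.0315R^2<4.775$. Both conditions follow. ∎

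## Appendix B. Newton–Schulz with inexact products

### B.1 Proof of Lemma 1

We have $\|X_0\|_{\rm op}\le1<R$. Suppose $\|X_j\|_{\rm op}\le R$, and write $k=k_j\le R^2r$.

Call a matrix computed in step $j$ *good* if it differs from its exact counterpart, computed from the same $X_j$, by at most $Cuk$ in nuclear norm and $Cu\sqrt{k/r}$ in operator norm. The exact counterparts have operator norm at most $C$. They have Frobenius norm at most $C\sqrt k$, because each of their terms contains a factor $X_j$. By $\|E\|_F^2\le\|E\|_{\rm op}\|E\|_*$, good matrices satisfy the same two bounds.

The matrix $X_j$ is good, and so is a fixed linear combination of good matrices. If $P=P_0+E_P$ and $Q=Q_0+E_Q$ are good, then
$$\mathrm{mul}(P,Q)-P_0Q_0=\big(\mathrm{mul}(P,Q)-PQ\big)+E_PQ+P_0E_Q.$$
By Definition 2, $\mathrm{mul}(P,Q)$ is good with a larger constant. There are only $\kappa+1$ products, so the argument of $\mathrm{store}$ is good.

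Storage adds an error of Frobenius norm at most $Cu\sqrt{k/r}$. The nuclear norm of this error is at most $Cu\sqrt k\le Cu(1+k)$. This proves both bounds on $Z_j$.

Finally, $\|X_{j+1}\|_{\rm op}\le\max_{[0,R]}\varphi+CuR\le R$ for small $u$, which closes the induction. ∎

### B.2 Proof of Lemma 2

We first find $\gamma\in(0,\frac1{2R}]$ and $c>0$ such that $\psi(x)=x-\gamma x^2$ satisfies
$$a\psi(x)-\psi(\varphi(x))=\big(ax-\varphi(x)\big)+\gamma\big(\varphi(x)^2-ax^2\big)\ge cx^2\quad\text{on }[0,R]. \tag{2}$$

Since $a^2>a$, there is $x_0\in(0,R)$ with $\varphi(x)^2-ax^2\ge\frac12(a^2-a)x^2$ on $[0,x_0]$. The first bracket is nonnegative, so (2) holds there for every $\gamma>0$, with $c$ depending on $\gamma$. On $[x_0,R]$, the first bracket is at least some $\mu>0$. Taking $\gamma\le\mu/(2aR^2)$ leaves at least $\mu/2$. This proves (2).

Define $\Psi(X)=\|X\|_*-\gamma\|X\|_F^2$. On the ball $\|X\|_{\rm op}\le R$, this function is nonnegative. It is also $2$-Lipschitz there in nuclear norm, because
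$$\big|\|X\|_F^2-\|Y\|_F^2\big|=|\langle X-Y,X+Y\rangle|\le2R\|X-Y\|_*.$$

Sum (2) over the singular values of $X_j$ and apply Lemma 1. For small $u$,
$$\Psi(X_{j+1})\le a\Psi(X_j)-ck_j+2\|Z_j\|_*\le a\Psi(X_j)-\tfrac c2k_j+1.$$
Multiply by $a^{-j-1}$ and sum over $j<q$:
$$\frac c{2a}\sum_{j<q}a^{-j}k_j\le\|X_0\|_*+\frac1{a-1}.$$
The lemma follows because $\|X_0\|_*\ge\|X_0\|_F=1$. ∎

### B.3 Proof of Lemma 3

We have $J\ge1$ because $r>\tau S_0$. The test fails at $J-1$, so for every $j<J$,
$$a^{-j}k_j\le S_{J-1}<a^{-(J-1)}r/\tau.$$
Thus $\sqrt{k_j/r}\le\tau^{-1/2}a^{-(J-1-j)/2}$, and these terms sum to at most $C\tau^{-1/2}$. Each of the remaining $N$ steps has $\sqrt{k_j/r}\le R$. Now apply Lemma 1. ∎

### B.4 Proof of Lemma 4

The map $X\mapsto\varphi(X)$ preserves the operator-norm ball of radius $R$. It is $\Lambda$-Lipschitz on that ball, as one sees by replacing the factors of each monomial one at a time. Hence, for $i<i'\le\min\{q,i+2N\}$,
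$$\|X_{i'}-\varphi^{\circ(i'-i)}(X_i)\|_{\rm op}\le\Lambda^{2N}\sum_{l=i}^{i'-1}\|Z_l\|_{\rm op}. \tag{3}$$
Taking $i=J$ and $i'=q$ gives $\|X_q\|_{\rm op}\le\ell_++\tau+\tau^2$. This is the first claim.

For the second claim, we use the following form of the theorem of Davis and Kahan (1970). Let $A,A'$ be symmetric. Let $\Pi$ project onto an invariant subspace on which $A\succeq\alpha I$. Let $\Pi'$ project onto an invariant subspace on which $A'\preceq(\alpha-\tau)I$. Then $\|\Pi'\Pi\|_{\rm op}\le\|A-A'\|_{\rm op}/\tau$.

Put
$$H_i=\begin{pmatrix}0&X_i\\X_i^\top&0\end{pmatrix},\qquad v=\frac1{\sqrt2}\binom yz.$$
This symmetric dilation preserves operator norms and commutes with odd polynomials. Let $\Pi_i$ and $\Pi_i^+$ be the spectral projectors of $H_i$ for $[\tau,\infty)$ and $(\ell_--2\tau,\infty)$. Since $\tau\le\ell_-/3$, we have $\Pi_i^+\preceq\Pi_i$. By hypothesis, $\Pi_jv=v$.

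Since $q-j\ge N$, the steps from $j$ to $q$ can be divided into consecutive blocks with lengths in $[N,2N)$. Consider a block from $i$ to $i'$. By admissibility, $\varphi^{\circ(i'-i)}(H_i)\succeq(\ell_--\tau)I$ on the range of $\Pi_i$. The Davis–Kahan theorem and (3) therefore bound $\|(I-\Pi_{i'}^+)\Pi_i\|_{\rm op}$, and we obtain
$$\|(I-\Pi_{i'})v\|\le\|(I-\Pi_{i'}^+)v\|\le\|(I-\Pi_i)v\|+\frac{\Lambda^{2N}}\tau\sum_{l=i}^{i'-1}\|Z_l\|_{\rm op}.$$

Summing over the blocks gives $\|(I-\Pi_q^+)v\|\le\Lambda^{2N}\nu/\tau\le\tau$. Consequently,
$$y^\top X_qz=v^\top H_qv\ge(\ell_--2\tau)(1-\tau^2)-R\tau^2\ge\ell_--C\tau.\qquad∎$$

### B.5 Proof of Theorem 2

Take $\tau=c\delta$ with $c$ small, and then $u=u_0=\tau^{C_1}$ with $C_1$ large. Since $N=O(\log(1/\tau))$, Lemma 3 gives $\nu\le\tau^2\Lambda^{-2N}$. Lemmas 1 and 4 give the bound on $\|X_q\|_{\rm op}$.

Let $\theta(x)=ax-\varphi(x)$. Then $0\le\theta(x)\le Cx^3$ on $[0,R]$. Telescoping $a^{-j}X_j$ gives the identity
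$$X_0=a^{-J}X_J+\sum_{j<J}a^{-j-1}\big(\theta(X_j)-Z_j\big). \tag{4}$$

Expand $\theta(X_j)=\sum\theta(s)\,yz^\top$ over the singular triples $(s,y,z)$ of $X_j$. The terms with $s<\tau$ have total nuclear norm at most $C\tau k_j$. Collecting the terms with $s\ge\tau$, we can write (4) as
$$X_0=\sum_\alpha\omega_\alpha\,y_\alpha z_\alpha^\top+Y,\qquad\omega_\alpha\ge0,$$
where Lemma 4 applies to every pair $(y_\alpha,z_\alpha)$.

By Lemma 1, the remainder satisfies
$$\|Y\|_*\le Ra^{-J}r+C\sum_{j<J}a^{-j}\big(\tau k_j+u(1+k_j)\big)\le C\tau S_J\le C\tau\|X_0\|_*.$$
The second inequality uses the stopping rule, $u\le\tau$ and $S_J\ge1$. The third is Lemma 2, which applies because $J<q$.

The triangle inequality gives $\sum_\alpha\omega_\alpha\ge\|X_0\|_*-\|Y\|_*$. Therefore
$$\langle X_0,X_q\rangle\ge(\ell_--C\tau)\sum_\alpha\omega_\alpha-R\|Y\|_*\ge(\ell_--C'\tau)\|X_0\|_*.$$
Choose $c\le1/C'$ and multiply by $\|M\|_F$. ∎

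## Appendix C. Proof of Theorem 3

We use three published facts.

- **Kashin representations** (Lyubarskii and Vershynin, 2010). There is an absolute constant $K_0$ such that, for each $h$, some $F\in\mathbb R^{h\times2h}$ with $FF^\top=I$ represents every $z\in\mathbb R^h$ as $z=Fx$ with $\|x\|_\infty\le K_0\|z\|/\sqrt h$. Their truncation algorithm reduces the residual geometrically, at cost $O(h^2)$ per round. After $O(\log h)$ rounds, adding $F^\top$ times the residual makes the representation exact and increases $K_0$ by at most one. We fix one such $F$ for each $h$.
- **Convex concentration** (Tropp, 2011, Proposition 2.1). If $g$ is convex and $\lambda_0$-Lipschitz and $\xi$ is a vector of independent signs, then $\Pr(g(\xi)\ge\mathbb Eg(\xi)+t)\le e^{-t^2/(8\lambda_0^2)}$.
- **Random matrices** (Vershynin, 2018, Theorem 4.4.5). An $m\times d$ matrix with independent centered entries bounded by $\Delta$ has operator norm at most $C\Delta(\sqrt m+\sqrt d+t)$, with probability at least $1-2e^{-t^2}$.

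Let $P$ be $m\times d$ and let $Q$ have $d$ rows. All dimensions lie in $\{r,n\}$, and we may assume $P,Q\ne0$.

**Step 1: balance the inner dimension.** Replace column $i$ of $P$ and row $i$ of $Q$ by $t_i$ copies, each divided by $\sqrt{t_i}$, where
$$t_i=1+\Big\lfloor d\Big(\frac{\|P_{:i}\|^2}{\|P\|_F^2}+\frac{\|Q_{i:}\|^2}{\|Q\|_F^2}\Big)\Big\rfloor.$$
This preserves $PQ$ and the nonzero singular values of both factors. The inner dimension becomes at most $3d$. Each column of $P$ now has norm at most $\|P\|_F/\sqrt d$, and each row of $Q$ has norm at most $\|Q\|_F/\sqrt d$.

**Step 2: flatten the columns.** Pad the columns of $P$ to length $m'<2m$, a power of two. Multiply them by $HD_2HD_1$, where $H$ is the orthogonal Walsh–Hadamard matrix and $D_1,D_2$ are independent random diagonal sign matrices. Put $\lambda=\log(72n^2/\zeta)$. Let $h$ be the least power of two exceeding $16\lambda^2$, capped at $m'$. Divide the coordinates into blocks of length $h$.

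Fix a unit vector $v$. By Hoeffding's inequality, $y=HD_1v$ satisfies $\|y\|_\infty\le\sqrt{2\lambda/m'}$, except with probability $2m'e^{-\lambda}$. Given $y$, the norm of one block of $HD_2y$ is a convex $\|y\|_\infty$-Lipschitz function of the signs. Its second moment is $h/m'$.

If $h<m'$, this norm therefore exceeds $2\sqrt{h/m'}$ with probability at most $e^{-h/(16\lambda)}\le e^{-\lambda}$. If $h=m'$, it never does. A union bound covers all blocks of all columns of $P$ and of $Q^\top$, with failure probability at most $36n^2e^{-\lambda}=\zeta/2$.

Now take the Kashin representation of each block. This writes $P=U\widetilde P$, where $\|U\|_{\rm op}\le1$ and $\widetilde P$ has size at most $4m\times3d$. The entries of $\widetilde P$ are bounded by
$$\alpha=2K_0\|P\|_F/\sqrt{md}.$$
In the same way, $Q=\widetilde QV^\top$. Computing these representations, and later applying $U$ and $V$, costs $\mathrm{polylog}(n/\zeta)$ operations per entry. If an entry bound fails, the multiplier returns zero.

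**Step 3: round.** Round each entry of $\widetilde P$, independently and without bias, to a neighboring point among $2^b$ equally spaced points of $[-\alpha,\alpha]$. These points are $\alpha/(2^b-1)$ times the integers $\sum_{i<b}\pm2^i$. Do the same for $\widetilde Q$. The rounded product is thus one $b$-bit integer product, or a combination of $b^2$ sign products. Multiply it by $U$ on the left and $V^\top$ on the right.

The result is $(P+E_P)(Q+E_Q)$. The entrywise rounding errors are at most $4\alpha2^{-b}$, and $m,d\ge r$. Hence, except with probability $\zeta/4$,
$$\|E_P\|_F\le C2^{-b}\|P\|_F,\qquad\|E_P\|_{\rm op}\le C2^{-b}\frac{\|P\|_F}{\sqrt r}\sqrt{1+\frac{\log(1/\zeta)}r}.$$
By the choice of $b$, these bounds are at most $\frac u3\|P\|_F$ and $\frac u3\|P\|_F/\sqrt r$. The same holds for $E_Q$.

The product error is $E_PQ+PE_Q+E_PE_Q$. Its nuclear norm is at most $u\|P\|_F\|Q\|_F$. The operator-norm bound in Definition 2 follows as well, using $\|Q\|_F\le\sqrt r\|Q\|_{\rm op}$ in the last term. ∎

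**Remark 1 (Plain floating point).** Suppose instead that each operand $P$ is rounded stochastically, with independent centered errors $|E_{il}|\le u|P_{il}|$. Then $\|E\|_F\le u\|P\|_F$. Every row and column of $P$ has norm at most $\|P\|_{\rm op}$, so the matrix Bernstein inequality gives $\|E\|_{\rm op}\le Cu\log(2n/\zeta)\|P\|_{\rm op}$ with probability $1-\zeta$.

When $u\log(2n/\zeta)$ is small, the induction in B.1 gives $\|Z_j\|_*\le Cu(1+k_j)$ and $\|Z_j\|_{\rm op}\le Cu\log(2n/\zeta)$. Sections B.2, B.4 and B.5 need only $\|X_j\|_{\rm op}\le R$, the nuclear bound, and $\nu\le\tau^2\Lambda^{-2N}$. The conclusion of Theorem 2 therefore holds, with failure probability $O(\zeta\log(r/\delta))$, once
$$u\le\frac{\delta^{O(1)}}{\log(r/\delta)\log(2n/\zeta)}.$$

## Appendix D. Proof of Theorem 1

**The routine in expectation.** Take $\tau,N,u_0$ from Theorem 2. A call of $\mathrm{Orth}$ makes $O(\log(r/\delta))$ products, each with fresh randomness. Choose $\zeta$ in Theorem 3 so that all of them are $u_0$-accurate, except with probability $\zeta'=\delta/(2R^2r)$. Then $\log(1/\zeta)/r=O(\log(1/\delta))$ uniformly in $r$, so $b=O(\log(1/\delta))$ suffices.

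Let $O=\mathrm{Orth}(M)$ and $\bar X=(\ell_++2\delta)O$. When all products are accurate, $\bar X=X_q$ and Theorem 2 applies. In every case, $\|\bar X\|_{\rm op}\le R\sqrt r$. Hence
$$\mathbb E\|\bar X\|_{\rm op}^2\le(\ell_++\delta)^2+\delta/2,\qquad\mathbb E\langle M,\bar X\rangle\ge\big(\ell_--\delta-\zeta'(1+R\sqrt r)\big)\|M\|_*.$$
It follows that, for every $M$,
$$\mathbb E\|O\|_{\rm op}^2\le1,\qquad\mathbb E\langle M,O\rangle\ge\|M\|_*/\chi. \tag{5}$$

**Descent.** The rest follows the momentum argument of Cutkosky and Mehta (2020) and Kim and Oh (2026). Put $g_t=\nabla f(W_{t-1})$ and $e_t=(1-\beta)M_t-g_t$. By (1), (5) and $\chi\ge1$,
$$\mathbb Ef(W_t)\le\mathbb Ef(W_{t-1})-\frac\eta\chi\mathbb E\|g_t\|_*+2\eta\,\mathbb E\|e_t\|_*+\frac{L\eta^2}2. \tag{6}$$

Unrolling the momentum gives
$$e_t=-\beta^tg_1+(1-\beta)\sum_{i=1}^t\beta^{t-i}(G_i-g_i)-\sum_{i=2}^t\beta^{t-i+1}(g_i-g_{i-1}).$$
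Applying (1) along the polar factor of $g_1$ shows that $\|g_1\|_*\le\sqrt{2LD}$. The noise terms are orthogonal in mean square. Assumption 1 and (5) give $\mathbb E\|g_i-g_{i-1}\|_*\le L\eta$. Thus
$$\mathbb E\|e_t\|_*\le\beta^t\sqrt{2LD}+\sigma\sqrt{\frac{r(1-\beta)}B}+\frac{L\eta}{1-\beta}.$$

**Averaging and tuning.** We have
$$\frac1T\sum_{t=1}^T\beta^t\le\min\Big\{1,\frac1{(1-\beta)T}\Big\}\le\frac1{\sqrt{(1-\beta)T}}.$$
Summing (6) and inserting $\eta$ gives
$$\frac1{\chi T}\sum_{t=1}^T\mathbb E\|g_t\|_*\le7\sqrt{\frac{LD}{(1-\beta)T}}+2\sigma\sqrt{\frac{r(1-\beta)}B}.$$
The choice of $\beta$ completes the proof. ∎

## Appendix E. Inaccurate input

### E.1 Proof of Proposition 2

Let $M=\mathbf 1\mathbf 1^\top+\theta\,\Xi$, where $\Xi$ is a uniform sign matrix and $\theta=(w/\sqrt r)^{1/2}\le w$. The rounded matrix is $\mathbf 1\mathbf 1^\top+wY$, where $Y$ is a sign matrix with $\mathbb E[Y\mid\Xi]=(\theta/w)\Xi$. Bayes' rule gives $\mathbb E[\Xi\mid Y]=(\theta/w)Y$. Since $\|Y\|_*\le r^{3/2}$,
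$$\mathbb E\langle M,O\rangle\le r+(\theta^2/w)\,r^{3/2}=2r.$$

Let $s_i$ be the singular values of $\Xi$. Then $\sum s_i^2=r^2$ and $\mathbb E\sum s_i^4\le2r^3$. Hölder's inequality gives $\sum s_i\ge r^3(\sum s_i^4)^{-1/2}$. By Jensen's inequality, $\mathbb E\|\Xi\|_*\ge r^{3/2}/\sqrt2$.

By the symmetry of $\Xi$ and the triangle inequality,
$$\mathbb E\|M\|_*\ge\theta\,\mathbb E\|\Xi\|_*\ge r(w\sqrt r)^{1/2}/\sqrt2.$$
Some realization of $M$ therefore satisfies the claim. ∎

### E.2 Theorem 4: upper bounds

Let $G$ be the true gradient and $\widetilde G=G+E$ an estimate of it. Apply a routine satisfying (5) with $\chi\le2$ to $\widetilde G$. Its output obeys
$$\mathbb E[\langle G,O\rangle\mid\widetilde G]\ge\tfrac12\|G\|_*-\tfrac32\sqrt r\|E\|_F. \tag{7}$$

**Case (a).** If $\widetilde G=0$, then $G=0$ and we stop. Otherwise, $w\le\frac12$ gives $\langle G,\widetilde G\rangle/\|\widetilde G\|_F\ge\frac13\|G\|_F$. The direction
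$$V=O+5w\sqrt r\,\widetilde G/\|\widetilde G\|_F$$
therefore satisfies $\mathbb E\langle G,V\rangle\ge\frac12\|G\|_*$ and $\mathbb E\|V\|_{\rm op}^2\le(1+5w\sqrt r)^2$.

By (1), $T$ steps $W\leftarrow W-\eta V$ give an average expected nuclear gradient norm of at most $2D/(\eta T)+L\eta(1+5w\sqrt r)^2$. Optimize $\eta$, output a uniformly chosen iterate, and apply Markov's inequality.

**Case (b).** Let $K=\max\{2,\lceil w\sqrt r\rceil\}$. Each iteration makes one of two moves.

- With probability $1-1/K$, query once and move by $-\widetilde G/(2L)$. By (1), the expected change of $f$ is at most $-\|G\|_F^2/(4L)$.
- With probability $1/K$, average $K$ queries, orthogonalize the average, and move by $-\eta O$.

In the second move, $\sqrt r\,\mathbb E\|E\|_F\le\sqrt K\|G\|_F$. By (1) and (7), the expected change of $f$ is at most
$$-\tfrac\eta2\|G\|_*+\tfrac32\eta\sqrt K\|G\|_F+\tfrac L2\eta^2\le-\tfrac\eta2\|G\|_*+\frac{K\|G\|_F^2}{8L}+5L\eta^2.$$

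In the mixture, the Frobenius terms have a nonpositive sum. Each iteration thus lowers $f$ by at least $(\frac\eta2\|G\|_*-5L\eta^2)/K$ in expectation. With $\eta=\epsilon/(80L)$, a total of $O(KLD/\epsilon^2)$ iterations brings the average expected nuclear gradient norm below $\epsilon/4$.

An iteration uses at most two queries in expectation. Apply Markov's inequality once to the gradient at a uniformly chosen iterate and once to the number of queries. ∎

### E.3 Theorem 4: lower bounds

We use the Euclidean lower bound of Carmon et al. (2020) and Arjevani et al. (2023), in the high-probability form given by their random-rotation lemmas.

> There is an absolute $c_1>0$ with the following property. Let $L',D',s>0$ and $\sigma'\ge0$ satisfy $s^2\le c_1L'D'$. In some finite dimension, there is a random function $F$ with $L'$-Lipschitz gradient and $F(0)-\inf F\le D'$, together with an unbiased gradient oracle of variance at most $\sigma'^2$. For every randomized algorithm, with probability at least $0.9$, its first $c_1(L'D'/s^2)(1+\sigma'^2/s^2)$ query points all satisfy $\|\nabla F\|>s$.

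We always take $L'=L/2$ and $D'=D/2$, and call this a *hard instance at level $s$ with noise $\sigma'$*. We start at $W_0=0$ and count the output as one more query.

**Embedding.** Write $W=[W^{(0)},W^{(1)},\dots,W^{(d)}]$, where $W^{(1)},\dots,W^{(d)}$ are $r\times r$. Let $x$ be the first row of $W^{(0)}$, let $y_i=\operatorname{tr}(W^{(i)})/r$, and put
$$f(W)=F_1(x)+F_2(y).$$

A gradient $g$ of $F_1$ appears as a single row, whose nuclear and Frobenius norms equal $\|g\|$. A gradient $g$ of $F_2$ appears as $[g_1I,\dots,g_dI]/r$, which has nuclear norm $\|g\|$ and Frobenius norm $\|g\|/\sqrt r$. By duality, $\|x\|,\|y\|\le\|W\|_{\rm op}$.

Hence, if both $F_i$ have $(L/2)$-Lipschitz gradients and gaps at most $D/2$, then $f$ is in our class. Moreover,
$$\|\nabla f\|_F\ge\|\nabla F_1\|,\qquad\|\nabla f\|_*\ge\max\{\|\nabla F_1\|,\|\nabla F_2\|\}.$$

If $w\sqrt r\le1$, take $F_2=0$ and let $F_1$ be hard at level $\epsilon$ without noise. This proves both bounds. From now on, assume $w\sqrt r>1$.

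**Case (a).** Let $F_1$ be hard at level $s=10\epsilon/(w\sqrt r)$ without noise. Take $d=1$ and
$$F_2(y)=\frac{200\epsilon^2}L\sin\Big(\frac{Ly}{20\epsilon}+\vartheta\Big),$$
where the phase $\vartheta$ is uniform and independent. Then $|F_2'|\le10\epsilon$ and $|F_2''|\le L/2$, and the gap is at most $D/2$ for small $c$.

The oracle omits the gradient of $F_2$ whenever $\|\nabla F_1(x)\|>s$, and is exact otherwise. When it errs, the error has Frobenius norm at most $10\epsilon/\sqrt r=ws\le w\|\nabla f\|_F$, as required.

Compare this with the run in which the gradient of $F_2$ is always omitted. That run is independent of $\vartheta$. With probability at least $0.9$, its first $\Omega(LD/s^2)$ queries all have $\|\nabla F_1\|>s$, and then the two runs coincide. With probability at least $0.9$, its output has $|F_2'|>\epsilon$.

The true run therefore fails with probability at least $0.8$, unless it makes $\Omega(w^2rLD/\epsilon^2)$ queries.

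**Case (b).** Let $F_1$ be hard at level $s=\epsilon(w\sqrt r)^{-1/2}$ without noise. Independently, let $F_2$ be hard at level $\epsilon$ with noise $\sigma'=w\sqrt r\,s$.

The oracle uses the noisy gradient of $F_2$ whenever $\|\nabla F_1(x)\|>s$, and is exact otherwise. It is unbiased. When it is noisy, its Frobenius variance is at most $\sigma'^2/r=w^2s^2\le w^2\|\nabla f\|_F^2$.

Compare this with the run that always uses the noisy gradient. By independence, that run is a randomized algorithm for each of the two instances separately. Their query thresholds have the same order:
$$\frac{LD}{s^2}=\frac{LD\,\sigma'^2}{\epsilon^4}=w\sqrt r\,\frac{LD}{\epsilon^2}.$$
Below a constant multiple of this number of queries, with probability at least $0.8$ the two runs coincide and the output has $\|\nabla F_2\|>\epsilon$.

In both cases, averaging over the random instance yields a fixed instance on which the algorithm fails with probability at least $0.8$. ∎

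## References

- Ailon and Chazelle (2009). The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.*
- Amsel, Persson, Musco and Gower (2025). The Polar Express. arXiv:2505.16932.
- Arjevani, Carmon, Duchi, Foster, Srebro and Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Carmon, Duchi, Hinder and Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Chang et al. (2026). Muse: Representation geometry of Muon beyond normalized momentum. arXiv:2607.14536.
- Cutkosky and Mehta (2020). Momentum improves normalized SGD. *ICML.*
- Davis and Kahan (1970). The rotation of eigenvectors by a perturbation III. *SIAM J. Numer. Anal.*
- Hübler, Pethick and Sra (2026). Free heavy-tailed lunch for Muon. arXiv:2606.14560.
- Jordan et al. (2024). Muon: An optimizer for hidden layers in neural networks.
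- Kim and Oh (2026). Convergence of Muon with Newton–Schulz. *ICLR*; arXiv:2601.19156.
- Li and Tan (2026). Last-iterate stationarity of Muon with finitely many Newton–Schulz iterations. arXiv:2610.34158.
- Lyubarskii and Vershynin (2010). Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory.*
- Nakatsukasa and Higham (2012). Backward stability of iterations for computing the polar decomposition. *SIAM J. Matrix Anal. Appl.*
- Ozaki, Ogita, Oishi and Rump (2012). Error-free transformations of matrix multiplication by using fast routines of matrix multiplication and its applications. *Numer. Algorithms.*
- Peng, Wang and Yu (2026). Convergence of practical Muon with finite Newton–Schulz iterations and Nesterov momentum. arXiv:2609.39595.
- Polyak (1987). *Introduction to Optimization.*
- Roy and Chakraborty (2026). Training-loss guarantees for Muon with finite-step Newton–Schulz orthogonalization. arXiv:2610.03306.
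- Shah (2025). Fast Hermitian diagonalization with nearly optimal precision.
- Shulgin, Alrashed, Orabona and Richtárik (2025). Beyond the ideal: Analyzing the inexact Muon update. arXiv:2510.19933.
- Tang, Li and Zou (2025). A convergence analysis of adaptive optimizers under floating-point quantization.
- Topollai and Choromanska (2026). Cost-free spectral estimation for adaptive Newton–Schulz in matrix optimizers. arXiv:2609.33047.
- Tropp (2011). Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*
- Tseng, Yu and Park (2025). Training LLMs with MXFP4. *AISTATS.*
- Vershynin (2018). *High-Dimensional Probability.*
- Zhang and Lin (2026). Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528.
- Zhao, Hu, Dotzel, De Sa and Zhang (2019). Improving neural network quantization without retraining using outlier channel splitting. *ICML.*
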